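# Kernelizing second-order adaptive label thresholding at the cost of the kernel trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive label thresholding for online multi-label classification has a first-order algorithm, FALT, and a second-order one, SALT. Only FALT has been kernelized, because SALT keeps a separate learning rate for every feature. We determine what it costs to obtain the guarantee of SALT in a kernel feature space. For the RBF kernel, reproducing its predictions exactly is #P-hard, and no learner that uses only kernel values attains its regret bound. Nevertheless, the bound is attained in polynomial time by sampling features. Our main algorithm accesses $O(m)$ features per round on average over $T$ rounds. It attains the data-dependent form of the bound up to a factor $O(1+\sqrt{T/m})$, and we prove that this trade-off is optimal in the sampling model. With $m=T$, per-coordinate adaptivity over all the infinitely many RBF features has the same order of cost as kernelized FALT. On an explicit family of streams, the algorithm makes $O(\sqrt T)$ mistakes, while kernelized FALT and linear SALT each make at least $T/2$.

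## 1. Introduction

An image, a document or a piece of music usually carries several labels, and such data often arrive as a stream. An online learner must then score the labels and decide where to cut the scores. Zhai, Tang and Wang [1] learn the scores and the threshold together through a single hinge-type loss. Their algorithm FALT minimizes this loss by online gradient descent. Their algorithm SALT uses diagonal AdaGrad [2, 3], so its regret adapts to the size and frequency of each feature.

Only FALT has a nonlinear version. With the RBF kernel, it processes $T$ examples with $d$ attributes and $L$ labels in time $O(T^2(d+L))$. The authors of [1] point out that the learning rates of SALT call for the explicit feature map, and they leave SALT linear. Existing second-order kernel methods do not fill this gap, since they are invariant under rotations of the feature space and a per-coordinate guarantee is not.

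We ask what it costs to obtain the guarantee of SALT in the feature space of a kernel. For comparators with entries in $[-D,D]$, that guarantee is $O(DG)$, where $G$ sums the Euclidean norms of the gradient sequences of all coordinates. Its data-dependent form is $O(DS)$, where $S\ge G$ replaces each gradient by its a priori bound. Our results are the following.

1. The bound $O(DG)$ is attained in polynomial time whenever features can be sampled and evaluated, as they can for the RBF and polynomial kernels (Theorem 1).
2. A new algorithm, KSALT, has expected regret $O\big(DS(1+\sqrt{T/m})\big)$ with $O(mT)$ feature accesses (Theorem 2). For the RBF kernel it attains $O(DS)$ in expected time $O(T^2(d+L))$, with no logarithmic factors. This is the main result.
3. The factor $1+\sqrt{T/m}$ is optimal in this access model (Theorem 3).
4. Computing the exact predictions of SALT with the RBF kernel is #P-hard (Theorem 4).
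5. There are streams on which KSALT makes $O(\sqrt T)$ mistakes, while linear SALT and every learner based on inner products make at least $T/2$ (Theorem 5).

Sections 2 and 3 cover earlier work and the setting. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the comparison with existing learners. Section 7 concludes, and the appendices contain the proofs.

## 2. Related work

**Adaptive online learning with kernels.** Per-coordinate learning rates and their regret bounds are due to Duchi, Hazan and Singer [2] and to McMahan and Streeter [3]. In kernel spaces, earlier methods adapt a scalar step size [4] or use full second-order information [5, 6]. Diagonal updates can be applied to random Fourier features [7, 8], but they then adapt to the random coordinates. They can also be applied to Taylor features truncated at degree $p$ [9], but there are $\binom{d+p}{p}$ of those. We know of no earlier polynomial-time algorithm with the diagonal AdaGrad bound over the full RBF feature space, even for binary classification.

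**Sampling implicit features.** The closest precedents concern Winnow. Khardon, Roth and Servedio [10] proved that simulating it over all monotone conjunctions is #P-hard. Our reduction borrows their encoding of clauses and their use of slack coordinates. Chawla, Li and Scott [11] estimated the exponentially long sums of Winnow by Monte Carlo methods.

Estimating inner products from sampled coordinates is standard [12], and our access model is an $\ell_1$ version of the one in [13]. Rahimi and Recht [14] approximated comparators with bounded coefficients by sampled features. Our rejection scan is in the spirit of the coverage algorithm of Karp, Luby and Madras [15]. What is new in the upper bound is an online sampling scheme that preserves the AdaGrad bound and has an amortized cost proportional to its sample size.

**Lower bounds.** Rotation invariance is a known limitation of kernel methods [16, 17], and Theorem 5 uses this idea. Hidden block structure was used to bound the number of kernel evaluations in batch learning [18, 19]. Theorem 3 uses such structure online and against stronger oracles.

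## 3. Notation and problem setting

Write $[n]=\{1,\dots,n\}$. In round $t$ the learner receives $x_t$ and outputs scores $\hat s_t\in\mathbb R^{L+1}$. It predicts the labels $i\in[L]$ with $\hat s_t^{(i)}>\hat s_t^{(L+1)}$. It then receives $Y_t\subseteq[L]$, with complement $\bar Y_t$, and pays $f_t(\hat s_t)$, where

$$
f_t(s)=\sum_{i\in Y_t}\frac{(1-s^{(i)}+s^{(L+1)})_+}{|Y_t|}+\sum_{i\in\bar Y_t}\frac{(1+s^{(i)}-s^{(L+1)})_+}{|\bar Y_t|}.
$$

This is the loss of [1]. Let $c_t$ be the subgradient at $\hat s_t$ obtained by differentiating the positive terms.

Put $\rho_t^{(i)}=1/|Y_t|$ for $i\in Y_t$, $\rho_t^{(i)}=1/|\bar Y_t|$ for $i\in\bar Y_t$, and $\rho_t^{(L+1)}=1$. Sums over $i$ will range over $[L+1]$. Then

$$
|c_t^{(i)}|\le\rho_t^{(i)},\qquad |f_t(s)-f_t(s')|\le\sum_i\rho_t^{(i)}|s^{(i)}-s'^{(i)}|,\qquad \sigma_t:=\sum_i\rho_t^{(i)}\in\{2,3\}. \tag{1}
$$

**Features.** Let $\phi(x)=(\phi_j(x))_j$ be a feature map with countably many coordinates and $0<\|\phi(x_t)\|_1<\infty$. For any instance $x$ seen so far, the learner may make three kinds of *calls*:

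- $\mathsf{Norm}(x)$ returns $\|\phi(x)\|_1$.
- $\mathsf{Sample}(x)$ returns $j$ with probability $|\phi_j(x)|/\|\phi(x)\|_1$.
- $\mathsf{Eval}(x,j)$ returns $\phi_j(x)$.

SALT depends on the choice of coordinates. For the RBF kernel $e^{-\|x-x'\|^2/2}$ we use the standard Taylor features [9],

$$
\phi_\alpha(x)=\prod_{k=1}^d e^{-x_k^2/2}\frac{x_k^{\alpha_k}}{\sqrt{\alpha_k!}},\qquad \alpha\in\{0,1,2,\dots\}^d. \tag{2}
$$

Other bandwidths follow by rescaling $x$. Since (2) is a product, each call takes $O(d)$ one-dimensional operations. These evaluate a term of the series $\sum_l|x_k|^l/\sqrt{l!}$, sum the series, or draw an index in proportion to its terms. We count them at unit cost, like the exponential in a kernel evaluation. (The terms at least halve at each step once $l\ge4x_k^2$.) The tensor features of the polynomial kernel are also products.

**The guarantee of SALT.** SALT outputs the scores $\sum_jw_{t,j}^{(i)}\phi_j(x_t)$. Each weight starts at zero and follows the scalar rule

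$$
w_{t+1}=w_t-\frac{\eta g_t}{\delta+h_t},\qquad h_t=\Big(\sum_{k\le t}g_k^2\Big)^{1/2},\qquad g_t=c_t^{(i)}\phi_j(x_t). \tag{3}
$$

The bound in [1] involves the largest $\ell_\infty$ distance between the iterates and the comparator. To control this distance, fix $D>0$ and define *clipped SALT*: take $\delta=0$ and $\eta=\sqrt2D$, read $0/0$ as $0$, and clip each weight to $[-D,D]$. For every real sequence $(g_t)$ and every $|u|\le D$, this rule satisfies [2, 3]

$$
\sum_tg_t(w_t-u)\le2\sqrt2\,D\,h_T. \tag{4}
$$

Appendix A recalls the proof. We measure regret by

$$
\mathrm{Regret}_T=\sum_{t=1}^Tf_t(\hat s_t)-\inf_{U:\ |u_j^{(i)}|\le D}\ \sum_{t=1}^Tf_t\big(U^\top\phi(x_t)\big).
$$

By (4), clipped SALT has $\mathrm{Regret}_T\le2\sqrt2DG\le2\sqrt2DS$, where

$$
G=\sum_{i,j}\Big(\sum_{t=1}^T\big(c_t^{(i)}\phi_j(x_t)\big)^2\Big)^{1/2},\qquad
S=\sum_{i,j}\Big(\sum_{t=1}^T\big(\rho_t^{(i)}\phi_j(x_t)\big)^2\Big)^{1/2}.
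$$

The quantity $G$ refers to the learner's own subgradients, while $S$ depends only on the data. Unless stated otherwise, the examples are arbitrary but fixed in advance.

## 4. The proposed approach

### 4.1. Replayed SALT (RSALT)

Any single weight of clipped SALT can be recomputed from the stored pairs $(x_k,c_k)$. In round $t$, RSALT draws $j_1,\dots,j_n$ independently from $\mathsf{Sample}(x_t)$ and replays the scalar rule for these features. It outputs

$$
\hat s_t^{(i)}=\frac{\|\phi(x_t)\|_1}{n}\sum_{l=1}^n\operatorname{sign}\big(\phi_{j_l}(x_t)\big)\,w_{t,j_l}^{(i)}
$$

and stores the subgradient $c_t$ at these estimated scores.

**Theorem 1.** *Let $\varepsilon,\beta\in(0,1)$ and $n=\lceil2T\varepsilon^{-2}\ln(2(L+1)T/\beta)\rceil$. RSALT makes $O(nT^2)$ calls. With probability at least $1-\beta$, even on an adaptively chosen sequence,*

$$
\mathrm{Regret}_T\le(2\sqrt2+\varepsilon)DG .
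$$

**Remark 1.** RSALT keeps the full guarantee, but its cost is cubic in $T$. To reach the cost of kernelized FALT, we reuse the sampled features across rounds.

### 4.2. Kernelized SALT (KSALT)

KSALT keeps a dictionary of feature indices, with repetitions allowed. Each feature is represented in proportion to its contribution to $S$ so far. For $r\le t$, define

$$
B_j(r,t)=\sum_i\Big(\sum_{k=r}^t\big(\rho_k^{(i)}\phi_j(x_k)\big)^2\Big)^{1/2},\qquad S(r,t)=\sum_jB_j(r,t),
$$

and let both be zero when $t=r-1$. Thus $S=S(1,T)$. Write $\Delta_j(r,t)=B_j(r,t)-B_j(r,t-1)$. Concavity of the square root gives

$$
0\le\Delta_j(r,t)\le\Delta_j(r+1,t)\le\dots\le\Delta_j(t,t)=\sigma_t|\phi_j(x_t)|. \tag{5}
$$

Algorithm 1 uses (5) to sample in proportion to $\Delta_j(r,t)$. It scans the past backwards and stops as soon as rejection is certain. With this order of scanning, the total cost telescopes.

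> **Algorithm 1: $\mathsf{Grow}(r,t,\lambda)$**
>
> 1. Create a Poisson number of candidates, with mean $\lambda\sigma_t\|\phi(x_t)\|_1$.
> 2. For each candidate independently:
>    - Draw $j$ from $\mathsf{Sample}(x_t)$, call $\mathsf{Eval}(x_t,j)$, and draw $v$ uniformly from $(0,\Delta_j(t,t))$.
>    - For $k=t-1,t-2,\dots,r$, call $\mathsf{Eval}(x_k,j)$ and compute $\Delta_j(k,t)$. If $v>\Delta_j(k,t)$, discard the candidate and stop its scan.
> 3. Return the indices of the surviving candidates.

Each dictionary entry is a separate coordinate for clipped SALT. Since $S$ is unknown, KSALT works in phases, each with a guess $\Gamma$ for $S$. An independent *pilot* run of Algorithm 1 decides when to raise the guess.

> **Algorithm 2: KSALT**, with inputs $D>0$ and $m\ge1$
>
> Set $\Gamma=0$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and call $\mathsf{Norm}(x_t)$.
> 2. If $3\|\phi(x_t)\|_1>\Gamma$, or the previous pilot returned an index, start a phase. That is, empty the dictionary and set $r=t$, $\Gamma\leftarrow\max\{2\Gamma,3\|\phi(x_t)\|_1\}$ and $\lambda=m/\Gamma$.
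> 3. For each entry $z$, with index $j$, form the input
> $$\hat x_t(z)=\frac{\phi_j(x_t)}{\lambda\big(B_j(r,t-1)+3|\phi_j(x_t)|\big)}.$$
> 4. Predict with clipped SALT on $\hat x_t$, receive $Y_t$, and update the weights.
> 5. Add the output of $\mathsf{Grow}(r,t,\lambda)$ to the dictionary, with zero weights and zero gradient sums.
> 6. Independently run the pilot $\mathsf{Grow}(r,t,1/\Gamma)$.

Each entry also maintains the $L+1$ sums of squares that define $B_j(r,t)$. The scan that admitted the entry supplies their initial values. Every call is therefore accompanied by $O(L)$ arithmetic operations.

**Theorem 2.** *For every sequence and every $m\ge1$, KSALT makes at most $29mT$ calls in expectation, and*

$$
\mathbb E[\mathrm{Regret}_T]\le\Big(528+102\sqrt{T/m}\Big)DS .
$$

*In particular, for the RBF kernel and $m=T$, its expected regret is $O(DS)$ and its expected running time is $O(T^2(d+L))$.*

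**Remark 2.** One dictionary serves all labels, so the bound on the number of calls does not depend on $L$. This comes from the normalization of the loss in [1], which gives $\sigma_t\le3$.

**Remark 3.** The large constants come from guessing $S$. If $S$ is known, a single phase with $\lambda=m/S$ has expected regret at most $(11+3\sqrt{T/m})DS$, by Lemma 2 in Appendix B.

## 5. Limits of kernelizing SALT

### 5.1. The number of calls

The next bound holds even if the learner may also evaluate the kernel on two observed instances, at the price of one call.

**Theorem 3.** *Let $m,T\ge1$ be integers. Consider a randomized learner that accesses instances only through calls and makes at most $mT$ calls in expectation on every sequence. There is a sequence of finitely supported feature vectors, with $L=2$, on which, for $D=1$,*

$$
\mathbb E[\mathrm{Regret}_T]\ \ge\ \frac T2\ \ge\ \frac1{102}\Big(1+\sqrt{T/m}\Big)DS .
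$$

**Remark 4.** For every budget $mT$ with $m\ge29$, the best worst-case ratio of expected regret to $DS$ is therefore $\Theta(1+\sqrt{T/m})$. A constant ratio takes $\Theta(T^2)$ calls. Theorem 3 concerns the access model, and it is not a running-time lower bound for the RBF kernel.

### 5.2. Exact simulation

Our algorithms reproduce the guarantee of SALT without reproducing its predictions. The latter task is intractable unless every #P function can be computed in polynomial time.

**Theorem 4.** *Fix rational $\delta,\eta>0$ and $L=2$. Given examples with rational coordinates and one further rational instance, computing the label set that SALT predicts under rule (3) with the RBF features (2) is #P-hard under polynomial-time Turing reductions.*

## 6. Performance comparisons

We compare KSALT analytically with two classes of learners. A *mistake* is a round in which the predicted set differs from $Y_t$.

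- **Inner-product learners** see the instances only through the numbers $x_k^\top x_t$. They include kernelized FALT and the kernel-matrix methods of [4, 5, 6], with any RBF bandwidth or polynomial kernel. They also include learners that use only Gaussian random Fourier features, since the inner products determine the joint law of those features.
- **Linear learners** output $W_t^\top x_t$, where $W_t$ is chosen before $x_t$ is seen and vanishes on coordinates that were zero in all earlier instances. They include linear FALT and linear SALT with any hyperparameters.

**Theorem 5.** *For every $T$ there is a distribution over sequences, with $L=2$ and $d=O(T^3)$, on which every inner-product learner and every linear learner makes at least $T/2$ mistakes in expectation. On each of these sequences, KSALT with the RBF features (2), $D=2$ and $m=T$ makes $O(\sqrt T)$ mistakes in expectation.*

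**Remark 5.** These sequences have a comparator of zero loss and $DS=O(\sqrt T)$. Hence no inner-product learner attains the bound of Theorem 2, whatever its running time.

## 7. Conclusion

Kernel values alone cannot supply the guarantee of SALT, and exact simulation is #P-hard. Sampling features avoids both obstacles. It gives the data-dependent bound at the cost of the ordinary kernel trick, with an optimal trade-off below that cost.

The quadratic-time guarantee is in terms of $S$ and assumes a sequence fixed in advance. For the finer quantity $G$, and for adaptively chosen sequences, we obtain only cubic time up to a logarithm. Whether quadratic time suffices in those cases remains open.

## Appendix A. Proof of Theorem 1

We first recall the proof of (4). Clipping does not increase the distance to $u$. So, whenever $h_t>0$,

$$
g_t(w_t-u)\le\frac{h_t}{2\eta}\Big((w_t-u)^2-(w_{t+1}-u)^2\Big)+\frac{\eta g_t^2}{2h_t}.
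$$

We have $(w_t-u)^2\le4D^2$ and

$$
g_t^2/h_t\le2(h_t-h_{t-1}). \tag{6}
$$

Summation by parts gives the bound $(2D^2/\eta+\eta)h_T=2\sqrt2Dh_T$.

Now let $s_t=W_t^\top\phi(x_t)$ be the exact scores of the implicit weights. Given the past and $x_t$, the estimate $\hat s_t^{(i)}$ is an average of $n$ independent variables. Each has mean $s_t^{(i)}$ and absolute value at most $D\|\phi(x_t)\|_1$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

$$
|\hat s_t^{(i)}-s_t^{(i)}|\le\varepsilon D\|\phi(x_t)\|_1/\sqrt T\qquad\text{for all }i,t.
$$

On this event, convexity and (4) give, for every comparator $U$,

$$
\begin{aligned}
\sum_t\big(f_t(\hat s_t)-f_t(U^\top\phi(x_t))\big)
&\le\sum_tc_t^\top\big(s_t-U^\top\phi(x_t)\big)+\sum_tc_t^\top(\hat s_t-s_t)\\
&\le2\sqrt2DG+\frac{\varepsilon D}{\sqrt T}\sum_{i,j}\sum_t|c_t^{(i)}\phi_j(x_t)|.
\end{aligned}
$$

By Cauchy–Schwarz, the last term is at most $\varepsilon DG$. Round $t$ uses $1+n(t+1)$ calls. ∎

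## Appendix B. Proof of Theorem 2

We analyze the sampler, then one phase, and then the sequence of phases.

**Lemma 1.** *The numbers of copies of the indices $j$ returned by $\mathsf{Grow}(r,t,\lambda)$ are independent Poisson variables with means $\lambda\Delta_j(r,t)$. The expected number of $\mathsf{Sample}$ and $\mathsf{Eval}$ calls is $\lambda\kappa(r,t)$, where, for every $r'\ge r$,*

$$
\sum_{t=r}^{r'}\kappa(r,t)\le3(r'-r+1)\,S(r,r').
$$

*Proof.* By Poisson splitting, the marks $v$ of the candidates with index $j$ form a Poisson process of rate $\lambda$ on $(0,\Delta_j(t,t))$. These processes are independent over $j$. By (5), a candidate survives exactly when $v\le\Delta_j(r,t)$. This proves the first claim.

Each candidate costs two initial calls. For $r<k\le t$, it is evaluated on $x_{k-1}$ exactly when $v\le\Delta_j(k,t)$. Hence

$$
\kappa(r,t)=2S(t,t)+\sum_{k=r+1}^t\sum_j\Delta_j(k,t).
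$$

For fixed $k$, the sum $\sum_{t=k}^{r'}\sum_j\Delta_j(k,t)$ telescopes to $S(k,r')\le S(r,r')$. Also $S(t,t)\le S(r,r')$ for $r\le t\le r'$. Summing gives the second claim. ∎

**Lemma 2.** *Run steps 3–5 of KSALT with a fixed $\lambda$ on a fixed interval $[r,r']$ of $\tau$ rounds, starting from an empty dictionary. Write $S'=S(r,r')$. For every comparator $U$,*

$$
\mathbb E\sum_{t=r}^{r'}\big(f_t(\hat s_t)-f_t(U^\top\phi(x_t))\big)\le11DS'+3D\sqrt{\tau S'/\lambda}.
$$

*Proof.* Write

$$
a_{t,j}=|\phi_j(x_t)|,\qquad b_{t,j}=B_j(r,t),\qquad \nu_{t,j}=b_{t-1,j}+3a_{t,j}.
$$

By (5), $\nu_{t,j}\ge b_{t,j}$. By Lemma 1, the numbers $N_{t,j}$ of entries with index $j$ at the start of round $t$ are independent over $j$ and Poisson with means $\lambda b_{t-1,j}$.

Give each entry with index $j$ the comparator weights $u_j^{(i)}$. On the input $\hat x_t$, these weights produce the scores

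$$
\tilde s_t^{(i)}=\sum_{j:\,a_{t,j}>0}u_j^{(i)}\phi_j(x_t)\frac{N_{t,j}}{\lambda\nu_{t,j}}.
$$

We compare the learner with $\tilde s_t$, and then $\tilde s_t$ with $U^\top\phi(x_t)$.

*Step 1: regret on the dictionary.* Set $\hat x_t(z)=0$ in the rounds before entry $z$ is available. Convexity, (1) and (4) give, for every outcome,

$$
\sum_t\big(f_t(\hat s_t)-f_t(\tilde s_t)\big)\le2\sqrt2D\sum_zC(z),\qquad
C(z)=\sum_i\Big(\sum_t\big(\rho_t^{(i)}\hat x_t(z)\big)^2\Big)^{1/2}.
$$

Fix $j$ and drop it from the notation. Consider an entry with this index added at the end of round $k$, so that $b_k>0$. For $t>k$,

$$
\frac1{\nu_t}\le\frac1{b_t}=\int_{b_k}^\infty\mathbf 1[b_t\le v]\,\frac{dv}{v^2}.
$$

The rounds with $b_t\le v$ form an initial segment of $[r,r']$. The definition of $b_t$ therefore gives

$$
\sum_i\Big(\sum_{t:\,b_t\le v}(\rho_t^{(i)}a_t)^2\Big)^{1/2}\le\min\{v,b_{r'}\}.
$$

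By Minkowski's integral inequality,

$$
\lambda C(z)\le\int_{b_k}^\infty\frac{\min\{v,b_{r'}\}}{v^2}\,dv=1+\ln\frac{b_{r'}}{b_k}.
$$

In expectation, $\lambda(b_k-b_{k-1})$ such entries are added in round $k$. The entries with index $j$ thus contribute at most

$$
\sum_{k:\,b_k>0}(b_k-b_{k-1})\Big(1+\ln\frac{b_{r'}}{b_k}\Big)\le\int_0^{b_{r'}}\Big(1+\ln\frac{b_{r'}}{v}\Big)dv=2b_{r'}
$$

to $\mathbb E\sum_zC(z)$. Summing over $j$, we obtain

$$
\mathbb E\sum_t\big(f_t(\hat s_t)-f_t(\tilde s_t)\big)\le4\sqrt2DS'. \tag{7}
$$

*Step 2: approximation of the comparator.* Let

$$
V_t=\sum_{j:\,a_{t,j}>0}\frac{a_{t,j}^2}{\nu_{t,j}},\qquad E_t^{(i)}=\tilde s_t^{(i)}-\sum_ju_j^{(i)}\phi_j(x_t).
$$

Since $1-b_{t-1,j}/\nu_{t,j}=3a_{t,j}/\nu_{t,j}$, we have $|\mathbb EE_t^{(i)}|\le3DV_t$. Independence over $j$ gives

$$
\operatorname{Var}E_t^{(i)}\le D^2\sum_{j:\,a_{t,j}>0}\frac{a_{t,j}^2\,b_{t-1,j}}{\lambda\nu_{t,j}^2}\le\frac{D^2V_t}{\lambda}.
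$$

Put $A_{t,j}=(\sum_{k=r}^ta_{k,j}^2)^{1/2}$. The triangle inequality and $\sigma_k\ge2$ give $b_{t,j}\ge2A_{t,j}$. Applying (6) to the sequence $(a_{t,j})_t$ yields

$$
\sum_t\frac{a_{t,j}^2}{\nu_{t,j}}\le\sum_t\frac{a_{t,j}^2}{2A_{t,j}}\le A_{r',j}\le\frac{b_{r',j}}2.
$$

Hence $\sum_tV_t\le S'/2$. By (1) and Cauchy–Schwarz,

$$
\mathbb E\sum_t\big(f_t(\tilde s_t)-f_t(U^\top\phi(x_t))\big)
\le3\sum_t\Big(3DV_t+D\sqrt{V_t/\lambda}\Big)
\le\frac92DS'+3D\sqrt{\frac{\tau S'}{2\lambda}}.
$$

Adding (7) proves the lemma. ∎

Let phase $p$ have first round $r_p$, length $\tau_p$ and guess $\Gamma_p$. Put $S_p=S(r_p,r_p+\tau_p-1)$. These quantities depend only on the data and the pilots.

**Lemma 3.** *The phases satisfy:*

*(a) Given the history at the start of phase $p$, the expectation of $S_p$ is at most $2\Gamma_p$.*

*(b) $\mathbb E\sum_p\Gamma_p\le24S$.*

*(c) $\mathbb E\sum_p\tau_pS_p/\Gamma_p\le4T$.*

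*Proof.* (a) Condition on the pilots before round $t$. They determine the start $r$ and the guess $\Gamma$ of the phase containing $t$. Let $r'$ be its last round. For $t'\ge t$, the phase reaches $t'$ only if the pilots of rounds $t,\dots,t'-1$ return nothing. By Lemma 1,

$$
\Pr(r'\ge t')\le\exp\Big(-\frac{S(r,t'-1)-S(r,t-1)}\Gamma\Big). \tag{8}
$$

So $S(r,r'-1)-S(r,t-1)$ is stochastically dominated by an exponential variable of mean $\Gamma$. The last round adds at most $3\|\phi(x_{r'})\|_1\le\Gamma$, by (5) and step 2 of KSALT. Under the same conditioning, it follows that

$$
\mathbb E\,S(r,r')\le S(r,t-1)+2\Gamma. \tag{9}
$$

Taking $t=r$ proves (a).

(b) The guesses at least double, so those below $4S$ sum to less than $8S$. Also $3\|\phi(x_t)\|_1\le\frac32S(t,t)<4S$ for all $t$. Hence the first guess that is at least $4S$, if there is one, is less than $8S$. From then on, a phase has a successor only if one of its pilots returns an index. This has probability at most $S/\Gamma\le1/4$, and the guess then exactly doubles. The expected sum of these guesses is at most $8S\sum_{k\ge0}2^{-k}=16S$.

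(c) Fix $t$ and let $p(t)$ be its phase. For the phases with $r_p\le t$, put $X_p=S(r_p,t-1)/\Gamma_p$. By (8), given its start, such a phase reaches $t$ with probability at most $e^{-X_p}$.

Since $X_{p+1}\le X_p/2$, the intervals $(X_p/2,X_p]$ are disjoint. Moreover $Xe^{-X}\le2\int_{X/2}^Xe^{-v}dv$. Therefore

$$
\mathbb EX_{p(t)}\le\mathbb E\sum_{p:\,r_p\le t}X_pe^{-X_p}\le2.
$$

Now (9) gives $\mathbb E[S_{p(t)}/\Gamma_{p(t)}]\le4$. Summing over $t$ proves (c). ∎

*Proof of Theorem 2.* Condition on all the pilots. The phases are then fixed, and the dictionary samples keep their original law. Apply Lemma 2 to each phase with $\lambda=m/\Gamma_p$. Using $\tau_p\le T$, Jensen's inequality and Lemma 3(a), we obtain

$$
\mathbb E[\mathrm{Regret}_T]\le\mathbb E\sum_p\Big(11DS_p+3D\sqrt{TS_p\Gamma_p/m}\Big)
\le D\Big(22+3\sqrt{2T/m}\Big)\mathbb E\sum_p\Gamma_p .
$$

Lemma 3(b) gives the stated bound.

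To count calls, condition only on the pilots before round $t$. The expected number of calls in that round is

$$
1+\frac m\Gamma S(r,t-1)+\frac{m+1}\Gamma\kappa(r,t).
$$

By Lemma 1, for every outcome these quantities sum to at most $T+(4m+3)\sum_p\tau_pS_p/\Gamma_p$. By Lemma 3(c), the expectation of this sum is at most $T+28mT\le29mT$. ∎

## Appendix C. Proof of Theorem 3

*The sequence.* Put $N=256m$ and $q=8mT$. Choose an integer $n$, and then an integer $K>Nn+q$, so large that

$$
q\Big(\frac qn+\frac{Nn}{K-q}\Big)\le\frac1{48}. \tag{10}
$$

Draw disjoint sets $A_1,\dots,A_N\subseteq[K]$ of size $n$ uniformly at random. Independently, draw $k_1,\dots,k_T$ independently and uniformly from $[N]$. Let $\phi(x_t)$ equal $1/n$ on $A_{k_t}$ and zero elsewhere. Let $Y_t=\{1\}$ if $k_t$ is odd, and $Y_t=\{2\}$ otherwise.

Take $u^{(1)}=-u^{(2)}$ equal to $1$ on the odd blocks and $-1$ on the even blocks, and take $u^{(3)}=0$. This comparator has zero loss. If block $k$ occurs $T_k$ times, then

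$$
S=3\sum_k\sqrt{T_k}\le\min\{3T,\,3\sqrt{NT}\}.
$$

Hence $(1+\sqrt{T/m})S\le51T$, which is the second inequality of the theorem. It remains to show that the learner's expected loss on the random sequence is at least $T/2$.

*Bounding the loss and the budget.* Replace each loss by its minimum with $4$. For any scores, the losses under $\{1\}$ and $\{2\}$ sum to at least $4$, and this remains true after capping.

Modify the learner so that, on attempting call $q+1$, it stops calling and outputs zero scores from then on. Zero scores cost $2$ per round. By Markov's inequality the modification takes effect with probability at most $1/8$. It therefore raises the expected capped loss by at most $T/4$.

*An ideal oracle.* In the ideal game, $\mathsf{Sample}(x_t)$ returns a uniformly random index of $[K]$ that has not yet appeared in the interaction, and tags it with $t$. The call $\mathsf{Eval}(x_t,j)$ returns $1/n$ if $j$ has a tag $t'$ with $k_{t'}=k_t$, and zero otherwise. As in the real game, norms equal $1$ and kernel values equal $\mathbf 1[k_t=k_{t'}]/n$.

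Say that a real call *fails* if it samples an index that was sampled before, or evaluates a never-sampled index that lies in some block. Condition on $(k_t)$, on the transcript, and on no failure so far. The unrevealed parts of the blocks are then uniformly distributed among the indices that have not appeared. So the next call fails with probability at most $q/n+Nn/(K-q)$, and otherwise its answer has the ideal distribution.

By (10), the two games can be coupled to agree with probability at least $47/48$. Their expected capped losses differ by at most $T/12$.

*Loss in the ideal game.* Fix the coins of the learner and of the ideal oracle, and fix $k_1,\dots,k_{t-1}$. Before the prediction in round $t$, each call depends on $k_t$ through at most one test of the form "is $k_t=k$?". Follow the execution in which every test is answered no. There are two cases.

- It predicts after at most $N/4$ tests. Then at least $N/4$ values of each parity are untested, and all of them lead to the same scores. The expected capped loss in round $t$ is at least $1$.
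- It makes more than $N/4$ tests. With probability at least $3/4$, the value $k_t$ avoids the first $N/4$ of them. The expected number of calls in round $t$ is at least $3N/16=48m$.

In both cases, the expected capped loss plus $1/(48m)$ times the expected number of calls is at least $1$. Summing over $t$, the expected capped loss in the ideal game is at least $T-q/(48m)=5T/6$.

The original learner thus has expected loss at least $5T/6-T/12-T/4=T/2$. Some fixed sequence attains at least this average. ∎

## Appendix D. Proof of Theorem 4

We reduce from counting vertex covers. This is the problem of counting satisfying assignments of a monotone 2-CNF formula, which is #P-hard [20]. Let the graph have vertex set $[n]$ and edges $E_1,\dots,E_M$, with $M\ge1$. For $A\subseteq[n]$, let $\mu(A)$ be the number of edges disjoint from $A$. We must compute $N=|\{A:\mu(A)=0\}|$.

*Step 1: a sum that determines $N$.* Define

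$$
F(\xi)=\sum_{A\subseteq[n]}\sqrt{\mu(A)+\xi^2}.
$$

Suppose $\xi_1\in[2^{-n-4},2^{-n-3}]$ and $\xi_0\in[\xi_1^2/2,\xi_1^2]$. A vertex cover contributes $\xi_1-\xi_0$ to $F(\xi_1)-F(\xi_0)$. Any other set contributes between $0$ and $\xi_1^2/2$. Hence

$$
\Big|\frac{F(\xi_1)-F(\xi_0)}{\xi_1}-N\Big|\le2^n\xi_1\le\frac18 .
$$

It suffices to compute both values of $F$ to within $2^{-n-8}$, since the total error in $N$ is then at most $1/4$.

*Step 2: the examples.* The instances have $n$ shared coordinates. Each training instance also has one private coordinate, which is zero in all other instances.

| Instance | Shared coordinates | Private coordinate | Label set |
|---|---|---|---|
| $z_k$, $k\le M$ | indicator of $[n]\setminus E_k$ | $b$ | $\{1\}$ |
| $z_{M+1}$ | all $1$ | $b'\ge b$ | $\{1\}$ |
| $z_*$ | all $0$ | $b''\ge0$ | $\{2\}$ |
| query $x$ | all $a\in(0,1)$ | none | none |

Only multi-indices $\alpha$ supported on the shared coordinates affect any score. Write $|\alpha|=\sum_k\alpha_k$ and $\alpha!=\prod_k\alpha_k!$, and put

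$$
\epsilon=e^{-(n-2+b^2)/2},\qquad \xi=e^{-1-(b'^2-b^2)/2},\qquad \theta=e^{-b''^2/2}.
$$

For these $\alpha$,

$$
\phi_\alpha(z_k)=\frac{\epsilon\,\mathbf 1[\operatorname{supp}\alpha\cap E_k=\emptyset]}{\sqrt{\alpha!}},\qquad
\phi_\alpha(z_{M+1})=\frac{\epsilon\xi}{\sqrt{\alpha!}},\qquad
\phi_\alpha(z_*)=\theta\,\mathbf 1[\alpha=0].
$$

Choose an integer $b=O(n)$ such that $(M+1)\epsilon^2\le1$ and

$$
\gamma:=(M+1)\epsilon e^n/\delta<\min\{1/\eta,\ 1/(\delta+2),\ 2^{-n-10}\}.
$$

Run SALT on $z_1,\dots,z_k,z_*$, where $k\in\{M,M+1\}$. We claim that both hinge terms are positive in every round. As long as this holds, $c_t=\pm(1,-1,0)$, so $w^{(2)}=-w^{(1)}$ and $w^{(3)}=0$. Before the update on $z_*$ we then have

$$
0\le w_\alpha^{(1)}\le\frac{\eta(M+1)\epsilon}{\delta\sqrt{\alpha!}}.
$$

Since $\sum_\alpha1/\alpha!=e^n$, the first score of the next training instance lies in $[0,\eta\gamma]\subset[0,1)$. The claim follows by induction.

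*Step 3: reading scores from predictions.* Let $P_k$ be the first score of $x$ after $z_1,\dots,z_k$, divided by $\eta e^{-\|x\|^2/2}$. The same estimate gives $0\le P_k\le\gamma$. After the further example $z_*$, SALT predicts label $1$ on $x$ exactly when

$$
P_k>\frac{\theta}{\delta+\sqrt{H_k+\theta^2}},\qquad H_k=\sum_{t\le k}\phi_0(z_t)^2\le1.
$$

The right side is a decreasing, $(1/\delta)$-Lipschitz function of $b''$, computable in time polynomial in the number of requested bits. It exceeds $\gamma$ at $b''=0$ and is at most $e^{-b''^2/2}/\delta$. Bisection on rational $b''$ therefore finds $P_k$ to within $2^{-l}$, using polynomially many predictions on inputs of size polynomial in $n$ and $l$.

*Step 4: extracting $F$.* Put $v_\alpha=\epsilon\sqrt{(\mu(\operatorname{supp}\alpha)+\xi^2)/\alpha!}$, so that $v_\alpha^2\le(M+1)\epsilon^2$. Rule (3) gives

$$
\frac{P_{M+1}-P_M}{\epsilon\xi}=\sum_\alpha\frac{a^{|\alpha|}}{\alpha!}\cdot\frac1{\delta+v_\alpha}.
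$$

For $v\ge0$ we have $|1/(\delta+v)-1/\delta+v/\delta^2|\le v^2/\delta^3$. Group the multi-indices by support and write $\omega(a)=\sum_{l\ge1}a^l/(l!)^{3/2}$. This yields

$$
\Bigg|\frac{\delta^2}\epsilon\Big(\frac{e^{an}}\delta-\frac{P_{M+1}-P_M}{\epsilon\xi}\Big)-\sum_{A\subseteq[n]}\omega(a)^{|A|}\sqrt{\mu(A)+\xi^2}\Bigg|\le\gamma. \tag{11}
$$

The function $\omega$ is increasing and Lipschitz on $[0,1]$, with $\omega(0)=0$ and $\omega(1)>1$. Bisection gives a rational $a$ with $O(n)$ bits for which $\omega(a)$ is so close to $1$ that the sum in (11) is within $2^{-n-9}$ of $F(\xi)$ for all $\xi\le1$.

Choose two rational values of $b'$, of polynomial length, that give $\xi_1$ and $\xi_0$ in the ranges of Step 1. The logarithms of $1/\epsilon$ and $1/\xi$ are polynomial in $n$. So Step 3 evaluates the first expression in (11) to within $2^{-n-10}$ in polynomial time. The three errors total at most $2^{-n-8}$, as Step 1 requires. ∎

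## Appendix E. Proof of Theorem 5

*The sequence.* Put $n=12T^3$. Draw $p,q\in\{\pm1\}^T$ independently and uniformly. Let $Y_t=\{1\}$ if $p_tq_t=1$, and $Y_t=\{2\}$ otherwise. The matrix

$$
C=(3T\,I-pp^\top-qq^\top)/n
$$

is positive definite, because $\|pp^\top+qq^\top\|\le2T$. Let $C=VV^\top$ be its Cholesky factorization, with $V$ lower triangular, and let $v_t$ be row $t$ of $V$. Define

$$
x_t=\Big(\frac{p_t}n\mathbf 1_n,\ \frac{q_t}n\mathbf 1_n,\ v_t\Big)\in\mathbb R^{2n+T}.
$$

Then $x_k^\top x_t=(p_kp_t+q_kq_t)/n+C_{kt}=\mathbf 1[k=t]/(4T^2)$.

*Inner-product learners.* The inner products do not depend on $p$ and $q$, and the label sets are independent and uniform. Each round is therefore a mistake with probability at least $1/2$.

*Linear learners.* Condition on $(p_k,q_k)_{k<t}$ and on the learner's coins. This fixes the leading $(t-1)\times(t-1)$ block $V'$ of $V$, the earlier examples, and $W_t$.

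The first $t-1$ entries of $v_t$ form the vector $V'^{-1}(C_{kt})_{k<t}$, which is linear in $(p_t,q_t)$. The other coordinates of the last block were zero in all earlier instances, so they have zero weight. Replacing $(p_t,q_t)$ by $(-p_t,-q_t)$ thus negates all scores and leaves $Y_t$ unchanged. The relevant label exceeds the threshold in at most one of these two cases. Again the mistake probability is at least $1/2$.

*KSALT.* Consider the $n^2$ quadratic monomials that take one coordinate from each of the first two blocks. Let $u_\alpha^{(1)}=e^{1/(8T^2)}\le2$ on these monomials and zero elsewhere. Let $u^{(2)}=-u^{(1)}$ and $u^{(3)}=0$. The first score of this comparator on $x_t$ is $p_tq_t$, so its loss is zero.

Coordinate $k$ of every $x_t$ has absolute value at most $\bar x_k$, where $\bar x_k=1/n$ on the first two blocks and $\bar x_k=1/(2T)$ on the last. These bounds are at most $1/2$ and sum to $5/2$. Since $|\phi_\alpha(x_t)|\le\prod_k\bar x_k^{\alpha_k}$ and all $\rho_t^{(i)}$ equal $1$,

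$$
S\le3\sqrt T\prod_k\frac1{1-\bar x_k}\le3e^5\sqrt T.
$$

Theorem 2 now bounds the expected loss of KSALT by $O(\sqrt T)$. Since $|Y_t|=|\bar Y_t|=1$, every mistake costs at least $1$. ∎

## References

[1] T. Zhai, H. Tang, H. Wang, Adaptive label thresholding methods for online multi-label classification, arXiv:2112.02301, 2021.

[2] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011) 2121–2159.

[3] H. B. McMahan, M. Streeter, Adaptive bound optimization for online convex optimization, in: COLT, 2010.

[4] S. V. N. Vishwanathan, N. N. Schraudolph, A. J. Smola, Step size adaptation in reproducing kernel Hilbert space, J. Mach. Learn. Res. 7 (2006) 1107–1133.

[5] D. Calandriello, A. Lazaric, M. Valko, Second-order kernel online convex optimization with adaptive sketching, in: ICML, 2017.

[6] R. Jézéquel, P. Gaillard, A. Rudi, Efficient online learning with kernels for adversarial large scale problems, in: NeurIPS, 2019.

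[7] A. Rahimi, B. Recht, Random features for large-scale kernel machines, in: NIPS, 2007.

[8] J. Lu, S. C. H. Hoi, J. Wang, P. Zhao, Z. Liu, Large scale online kernel learning, J. Mach. Learn. Res. 17 (2016) 47:1–47:43.

[9] A. Cotter, J. Keshet, N. Srebro, Explicit approximations of the Gaussian kernel, arXiv:1109.4603, 2011.

[10] R. Khardon, D. Roth, R. A. Servedio, Efficiency versus convergence of Boolean kernels for on-line learning algorithms, J. Artif. Intell. Res. 24 (2005) 341–356.

[11] D. Chawla, L. Li, S. Scott, On approximating weighted sums with exponentially many terms, J. Comput. Syst. Sci. 69 (2004) 196–234.

[12] K. L. Clarkson, E. Hazan, D. P. Woodruff, Sublinear optimization for machine learning, J. ACM 59 (5) (2012).

[13] E. Tang, A quantum-inspired classical algorithm for recommendation systems, in: STOC, 2019.

[14] A. Rahimi, B. Recht, Uniform approximation of functions with random bases, in: 46th Annual Allerton Conference, 2008.

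[15] R. M. Karp, M. Luby, N. Madras, Monte-Carlo approximation algorithms for enumeration problems, J. Algorithms 10 (1989) 429–448.

[16] A. Y. Ng, Feature selection, L1 vs. L2 regularization, and rotational invariance, in: ICML, 2004.

[17] M. K. Warmuth, S. V. N. Vishwanathan, Leaving the span, in: COLT, 2005.

[18] N. Cesa-Bianchi, Y. Mansour, O. Shamir, On the complexity of learning with kernels, in: COLT, 2015.

[19] M. Fernández, D. P. Woodruff, T. Yasuda, Tight kernel query complexity of kernel ridge regression and kernel k-means clustering, arXiv:1905.06394, 2019.

[20] L. G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.
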